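# Random Stakes Can Turn the Abstain Action into a Confidence Report: A Sharp Tail Threshold for Abstention Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy-gradient learner trained with a fixed error penalty can end up refusing every question. Che et al. (2026) repair this by removing the abstain action and training a confidence report. We ask whether the action can stay if the penalty $\lambda$ is drawn at random and stated in the prompt, and from which distribution it must then be drawn. For gates that learn their sensitivity to $\log\lambda$, the answer is a sharp tail condition. If $\lambda$ and $1/\lambda$ have the same law, some linear readout collapses if and only if $\mathbb E\lambda^r<\infty$ for some $r>1/2$. Uniformly distributed confidence thresholds, which correspond to the Brier score, are therefore unsafe, and arcsine-distributed thresholds are just safe. On the safe side, for penalties with a regular density, every linear readout that can represent the correctness log-odds converges to Chow's rule at all stakes. Its regret is asymptotic to an explicit multiple of $t^{-1/2}$. We give the criterion for asymmetric laws as well, and a second, stricter threshold for arbitrary smooth readouts. Under a KL anchor of strength $\beta$, learning on the safe side takes a time bounded as $\beta\downarrow0$, while collapse on the unsafe side lasts $e^{\Omega(1/\beta)}$.

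## 1 Introduction

Pay $+1$ for a correct answer, $-\lambda$ for an error and $0$ for abstaining. The best response is Chow's rule: answer when the probability of being correct exceeds $\tau=\lambda/(1+\lambda)$ (Chow 1970). Che et al. (2026) show that a gradient learner may instead stop answering even the questions it knows. They identify three ingredients: answering everything loses reward, prompts share a bounded readout, and abstention is an action. Their repair trains a mandatory confidence report with a proper score.

Their analysis holds the stake $\lambda$ fixed. Yet proper scores are mixtures of penalty rules over stakes (Schervish 1989), so the two mechanisms they compare differ in two ways. One outputs an action and faces a single stake. The other outputs a report and faces all stakes. This suggests a question: *which distributions of stated stakes make the abstain action itself safe to train?*

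Stated stakes were proposed by Kalai et al. (2025). They have been used in training, unsuccessfully by Wu et al. (2025) and successfully by He et al. (2026). For a rational agent their distribution is irrelevant, since Chow's rule is optimal at each stake. For a gradient learner one might expect full support to suffice, because every question is then worth answering at some stake. It does not suffice, and we determine what does.

**The mechanism in one formula.** Let the log-odds of answering be $f-k\log\lambda$, where $f$ depends on the prompt and the slope $k$ is learned. For very negative $f$, the reward on a prompt with correctness probability $q$, normalized as in Section 2, is approximately

$$e^{f}\Big(q\,\mathbb E[\lambda^{-k}]-\mathbb E[\tau\lambda^{-k}]\Big).$$

If $\mathbb E\lambda^{-k}=\infty$, the approximation fails in the learner's favor. The few remaining answers are given at stakes so low that they are profitable, and the gate reopens. Nearly hopeless prompts, however, drive $k$ toward the minimizer of the second term. When $\lambda$ and $1/\lambda$ have the same law,

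$$\mathbb E[\tau\lambda^{-k}]=\mathbb E\,\frac{\cosh\big((k-\tfrac12)\log\lambda\big)}{\lambda^{1/2}+\lambda^{-1/2}},$$

so the minimizer is $k=1/2$ for every such law. Collapse depends on whether the moment diverges before the slope stalls.

**Contributions.**

1. **Mechanism.** At any positive slope, the gate is a confidence report trained by a strictly proper score. The tail of the stake law decides whether this report can go down to zero (Lemma 1).
2. **Threshold.** We characterize the stake laws that permit collapse, for linear and two-layer readouts and for arbitrary smooth readouts (Theorem 1).
3. **Repair.** Among laws with a regular density, we characterize those under which every realizable linear gate learns Chow's rule, and find the exact asymptotic rate (Theorem 2).
4. **Anchor and estimator.** A weak KL anchor preserves the separation. Group normalization defeats the repair for every stake law (Propositions 1 and 2).

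## 2 Setting

A *pool* consists of finitely many prompts $i$, with probabilities $p_i>0$ and correctness probabilities $q_i\in(0,1)$. Each episode draws a stake $\lambda\in(0,\infty)$ independently of the prompt. We assume that $\lambda$ is nonconstant and that $\mathbb E\log^2\lambda<\infty$.

We divide the rule by $1+\lambda$, so a correct answer earns $1-\tau$, an error earns $-\tau$, and abstaining earns $0$. Multiplying this reward by a positive integrable function of the stake amounts to reweighting the stake law and rescaling time.

**The gate.** The stake is encoded as $z=\log\lambda-\ell_0$. The offset $\ell_0$ is any constant satisfying the *balance condition*

$$\mathbb E[\tau z]>0>\mathbb E[(1-\tau)z].\tag{1}$$

Centering at $\ell_0=\mathbb E\log\lambda$ always satisfies it. With $\sigma$ the logistic function, the model answers with probability $\sigma(v_i)$, where

$$v_i=f_i(w)-kz .$$

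The *readout* consists of the $C^2$ functions $f_i$ of a shared parameter $w\in\mathbb R^d$. The mean reward, the answer rate and the reward of Chow's rule are

$$J=\sum_ip_i\,\mathbb E[\sigma(v_i)(q_i-\tau)],\qquad P=\sum_ip_i\,\mathbb E\sigma(v_i),\qquad J^*=\sum_ip_i\,\mathbb E(q_i-\tau)_+ .$$

A *run* is a solution of $\dot\theta=\nabla J$, with $\theta=(w,k)$ and $k(0)\ge0$. This includes a base model that ignores the stake, $k(0)=0$. A run *collapses* if $P(t)\to0$.

**Three numbers attached to the stake law.** The *tail indices* are

$$\kappa_-=\sup\{r\ge0:\mathbb E\lambda^{-r}<\infty\},\qquad \kappa_+=\sup\{r\ge0:\mathbb E\lambda^{r}<\infty\}.$$

The *stall slope* is

$$\gamma=\arg\min_{0\le k\le1}N(k),\qquad N(k)=\mathbb E[\tau e^{-kz}].$$

Since $\tau e^{-z}=e^{\ell_0}(1-\tau)$, the strictly convex function $N$ is finite on $[0,1]$. Condition (1) says that $N'(0)<0<N'(1)$, so $0<\gamma<1$. If $\lambda$ and $1/\lambda$ have the same law and $\ell_0=0$, then $\gamma=1/2$ and $\kappa_-=\kappa_+$.

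## 3 Anatomy of the Threshold

We first describe the forces on a single prompt and then follow the coupled dynamics. Full proofs are in the appendix.

### 3.1 A Stake-Sensitive Gate Is a Report

Write $v=f-kz$. The derivatives of a prompt's reward in $f$ and in $k$ are

$$F_q(f,k)=\mathbb E[\sigma'(v)(q-\tau)],\qquad Q_q(f,k)=\mathbb E[\sigma'(v)\,z(\tau-q)].$$

Define $A(f,k)=\mathbb E\sigma'(v)$ and the *implicit report* $\psi_k(f)=\mathbb E[\sigma'(v)\tau]/A(f,k)$. Then

$$F_q(f,k)=A(f,k)\,\big(q-\psi_k(f)\big).\tag{2}$$

**Lemma 1 (The implicit report and its range).**

(a) For $k>0$, the map $\psi_k$ is strictly increasing. By (2), the reward is therefore a strictly proper score for $\psi_k(f)$ on the range of $\psi_k$.

(b) If $0<k<\kappa_-$, then $\inf_f\psi_k(f)>0$.

(c) If $k_*>\kappa_-$ and $\varepsilon>0$, there is $C$ such that $\psi_k(f)\le\varepsilon$ whenever $k\ge k_*$ and $f\le-Ck$.

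In case (b), a prompt whose $q$ lies below the range has no truthful report, and its force on $f$ is always downward. In case (c) there is no such prompt.

**Corollary 1 (A steep gate cannot be silenced).** Let $k_*>\kappa_-$ and $q_{\min}=\min_iq_i$. There is $\delta>0$, independent of the readout, such that

$$k\ge k_*\ \text{ and }\ P\le\delta\quad\Longrightarrow\quad J\ge\tfrac12q_{\min}P .$$

Consequently, along any continuous path on which $k\ge k_*$ and $J$ does not decrease, $P(t)\ge\frac12q_{\min}\min\{\delta,P(0)\}$ at all times.

It remains to decide whether a learned slope gets past $\kappa_-$.

**Lemma 2 (A closing gate steepens).** Suppose $\kappa_-\le\gamma$. For every $q\in(0,1)$ and $K<\infty$ there are $c,R>0$ such that

$$Q_q(f,k)\ge c\,A(f,k)\qquad\text{whenever } f\le-R\text{ and }0\le k\le K .$$

Both forces vanish as the gate closes. But $|F_q|\le A$, so the upward force on the slope remains at least a fixed fraction of the force on the logit.

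### 3.2 Which Stake Laws Permit Collapse

Call a readout *shallow* if $\|\nabla f_i(w)\|\le C(1+\|w\|)$ for some constant $C$. Linear readouts are shallow. So are two-layer networks whose smooth activation has bounded derivative, including the four-parameter head of Che et al.

**Theorem 1 (Collapse trichotomy).**

(a) If $\kappa_-=0$, no run collapses, whatever the pool and the readout.

(b) If $0<\kappa_-\le\gamma$, no run with a shallow readout collapses, and $\inf_tP(t)>0$ if the gradients $\nabla f_i$ are bounded. Some run with a depth-three readout does collapse.

(c) If $\kappa_->\gamma$, a linear readout can collapse. For every $p\in(0,\mathbb E\tau)$ and $q_2\in(0,1)$, there is a two-prompt pool whose second prompt has weight $p$ and correctness $q_2$, and a linear readout with linearly independent features, such that the run from $\theta=0$ has $P(t)=\Theta(1/t)$.

*Proof idea.* Suppose $\kappa_-\le\gamma$. A collapsing run has $J\le0$ throughout, so by Corollary 1 its slope is eventually below $1$. Lemma 2 then bounds the total force that the readout can still receive, and a shallow readout cannot reach infinity on a finite total force. When $\kappa_->\gamma$, a nearly hopeless prompt holds the slope below $\kappa_-$ while the shared readout drags down the other prompt. ∎

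The table lists some consequences. Here $\ell_0=0$, except in the first row, where any balanced offset may be used.

| Stake law | $\kappa_-$ | $\gamma$ | Shallow readouts | All readouts |
|---|---|---|---|---|
| finite menu, or log-normal $\lambda$ | $\infty$ | $<1$ | can collapse | can collapse |
| $\tau$ uniform | $1$ | $1/2$ | can collapse | can collapse |
| $\tau$ arcsine, i.e. $\mathrm{Beta}(\frac12,\frac12)$ | $1/2$ | $1/2$ | safe | can collapse |
| $\tau\sim\mathrm{Beta}(a,b)$, $\lvert a-b\rvert<1$ | $a$ | $\frac{1+a-b}{2}$ | safe iff $a+b\le1$ | can collapse |
| $\log\lambda$ Student $t_3$ | $0$ | $1/2$ | safe | safe |

The loss in part (c) can be large. With uniform $\tau$, let 51% of the prompts have accuracy $0.01$ and 49% have accuracy $0.99$. Then $J^*>0.24$, and the run constructed in the proof forfeits all of it.

*Remark 1 (Bounded encodings are never safe).* The proof of (c) needs only (1) and some $k_1>0$ with $N'(k_1)>0$ and $\mathbb E[(1+z^2)e^{-k_1z}]<\infty$. If $z$ is replaced by a bounded function of the stake satisfying (1), such as $\tau-\mathbb E\tau$, then $N(k)\to\infty$ and such a $k_1$ exists. Every stake law then permits collapse.

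## 4 The Action-Level Repair

Avoiding collapse is weaker than learning the right policy. A gate might ignore the stake, silence part of the pool, or lock into answering everything. The tail condition and its mirror image exclude all of these outcomes.

Consider a linear readout $f_i=w\cdot\phi_i$. We may assume that the $\phi_i$ span $\mathbb R^d$, since the orthogonal component of $w$ has no effect and never moves. Call the readout *realizable* if $\operatorname{logit}q_i=\ell_0+w^*\cdot\phi_i$ for some $w^*$ and all $i$. This is automatic when the features are linearly independent.

**Theorem 2 (Chow's rule at every stake).** Suppose $z$ has a positive, bounded, continuous density $\rho$ on $\mathbb R$. The following are equivalent.

(i) $\kappa_-\le\gamma$ and $\kappa_+\le1-\gamma$.

(ii) Every run with a realizable linear readout, on every pool, has $J(\theta_t)\to J^*$.

Under (i), put $H=\sum_ip_i\,\rho(w^*\cdot\phi_i)\,q_i(1-q_i)$ and $\Omega=1+\|w^*\|^2$. Every such run satisfies

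$$w-kw^*\to0,\qquad k\sim\Big(\frac{4\pi^2H}{3\Omega}\,t\Big)^{1/4},\qquad J^*-J\sim\pi\sqrt{\frac{\Omega H}{48\,t}} .\tag{3}$$

*Proof idea.* Realizability rules out finite stationary points, and Lemma 2 then forces $k\to\infty$. Lemma 1(c), with a continuous form of the perceptron cycling theorem, keeps $w/k$ bounded along a sequence of times. At large slope the reward approaches a proper score in $w/k$, whose only critical point is $w^*$. Expanding around that point gives (3). ∎

By (3), greedy decoding answers prompt $i$ exactly when $\tau<q_i+o(t^{-1/4})$. The stake at which the model begins to refuse is thus an asymptotically calibrated confidence report, although training never asks for one. For the Beta laws in the table, both inequalities in (i) reduce to $a+b\le1$.

**The anchor.** Let $\mathcal K$ be the KL divergence from the current gate to the initial one, $\mathrm{KL}(\pi_\theta\|\pi_0)$, averaged over prompts and stakes. The anchored flow is $\dot\theta=\nabla(J-\beta\mathcal K)$.

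**Proposition 1 (A weak anchor preserves the separation).** Let $k(0)=0$.

(a) Fix a stake law satisfying the hypotheses and condition (i) of Theorem 2, a pool, a realizable linear readout and an initial point. For every $\varepsilon>0$ there are $T,\beta_0>0$ such that the anchored flow has $J\ge J^*-\varepsilon$ for all $\beta\le\beta_0$ and $t\ge T$.

(b) For the instance of Theorem 1(c), there are $c,C>0$ such that, for all small $\beta$, the anchored flow has $P(t)\le C/(1+t)$ for $t\le e^{c/\beta}$.

**The estimator.** The gradient flow describes the mean update of unbiased estimators, such as a leave-one-out baseline. Che et al. show that group normalization erases the penalty when answers are rare, and He et al. (2026) show this for any group with two reward values. On hard prompts, it makes the drift negative at every answer rate.

**Proposition 2 (No stake law survives group normalization).** Draw $G\ge2$ rollouts with the same prompt and stake, and standardize their rewards within the group. If $(1-q)^{G-1}>1/2$, the expected update of the gate logit is strictly negative at every stake and every finite logit.

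In this model, abstention can therefore remain an action under three design choices: encode the stake logarithmically, draw it from a sufficiently heavy-tailed law, and leave advantages unstandardized.

## 5 Related Work

The closest theory is Che et al. (2026), from whom we take the binary gate, the anchor and the comparison between actions and reports. Arora et al. (2026) also study vanishing gradients under a ternary reward. Wu et al. (2025) train with uniformly sampled stated thresholds under GRPO (Shao et al. 2024), find that the model ignores them, and turn to threshold-averaged scores on explicit reports. He et al. (2026) obtain stake-sensitive language models by removing standardization and rescaling the reward. Our normalization is the $b=1$ member of their family. Theorem 1(c) shows that these two changes alone give no guarantee. To our knowledge, no earlier work derives a condition on the stake law from the training dynamics, or proves convergence under stated stakes.

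The static link between threshold mixtures and proper scores is classical (Schervish 1989; Buja, Stuetzle, and Shen 2005), and Lemma 1(a) is an instance of a proper composite loss (Reid and Williamson 2010). Mei et al. (2023) give conditions on the features for global convergence of log-linear policy gradient in a single context. Diakonikolas et al. (2020) control stationary points of a sigmoid loss under regularity assumptions on the whole input distribution. Theorem 2 allows arbitrary prompt features and constrains only the coordinate that the designer controls. The trap in Theorem 1(c) is related to the locally optimal directions of softmax attention (Tarzanagh et al. 2023). Correlating the gradient with the true parameter is the standard perceptron argument, and Lemma D.1 is a continuous variant of the cycling theorem of Block and Levin (1970).

## 6 Limitations and Conclusion

**Scope.** The results concern exact gradient flow on finite pools, with fixed correctness probabilities and one shared slope on the log-stake. The exponent $1/2$ belongs to this parameterization. We have not analyzed sampling noise or a Transformer that reads the stake as text, and we report no experiments. The negative results are worst-case statements and do not conflict with the success of He et al.

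**Transients.** Collapse here is permanent at $\beta=0$, whereas Che et al. also count long finite plateaus. Theorem 2 does not bound the time before (3) takes effect. Corollary 1 does give a floor on the answer rate at all times, provided the slope is held above $\kappa_-$. The report-level repair remains faster, since it converges exponentially with a frozen feature.

**Conclusion.** A shared readout can learn an abstain action even when answering everything loses reward. Whether it always does is decided by the tails of the stake law, which play no role in the incentives of a rational agent.

---

## Appendix A. Conventions and Basic Facts

Constants $c,C>0$ may change between statements. We write $A_i=A(f_i,k)$.

**Existence.** Since $\mathbb Ez^2<\infty$, the reward $J$ is $C^2$. It is nondecreasing along a run, and $|J|\le P\le1$. By Cauchy–Schwarz,

$$\|\theta_t-\theta_0\|^2\le t\,\big(J(\theta_t)-J(\theta_0)\big)\le2t,\tag{4}$$

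so runs exist for all time.

**The slope stays nonnegative.** This follows from (1), because

$$Q_q(f,0)=\sigma'(f)\big((1-q)\mathbb E[\tau z]-q\,\mathbb E[(1-\tau)z]\big)>0 .\tag{5}$$

**Mirror symmetry.** Substitute $(\tau,z,\ell_0,q,f)\mapsto(1-\tau,-z,-\ell_0,1-q,-f)$, keeping $k$ fixed. This exchanges answering and abstaining, preserves (1), and changes $J$ by a constant. It preserves $A$ and $Q_q$ and negates $F_q$. It exchanges $\kappa_-$ and $\kappa_+$. It also replaces $N(k)$ by $e^{-\ell_0}N(1-k)$, and hence $\gamma$ by $1-\gamma$. Each statement about $f\to-\infty$ therefore has a mirror image for $f\to+\infty$.

**Beta laws.** For $\tau\sim\mathrm{Beta}(a,b)$ and $\ell_0=0$, we have $\kappa_-=a$, $\kappa_+=b$ and $N(k)=\mathrm B(a+1-k,b+k)/\mathrm B(a,b)$. This strictly convex function is symmetric about $(1+a-b)/2$. So (1) holds exactly when $|a-b|<1$, and $\gamma$ is as in the table.

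## Appendix B. Proofs of the Static Results

**Proof of Lemma 1.** (a) Under the stake law reweighted by $\sigma'(v)$, the derivative $\psi_k'(f)$ is the covariance of $\tau$ and $1-2\sigma(v)$. Both are strictly increasing functions of the nonconstant variable $z$, so the covariance is positive.

(b) As $f\to-\infty$, the function $e^{-f}\sigma'(v)$ tends to $e^{-kz}$ and is dominated by it. Hence $\psi_k(f)\to N(k)/\mathbb Ee^{-kz}>0$. Now apply (a).

(c) Choose $R$ so that $\tau\le\varepsilon/2$ on $\{z\le-R\}$. Let $C>R$, $k\ge k_*$ and $f\le-Ck$. We have $\mathbb E[\sigma'(v);z>-R]\le e^{f+kR}$. On $\{-C\le z\le-R\}$ we have $v\le0$, so $\sigma'(v)\ge e^v/4$. Therefore

$$A(f,k)\ge\tfrac14e^{f+kR}I_C,\qquad I_C=\mathbb E\big[e^{k_*(-R-z)};\,-C\le z\le-R\big].$$

It follows that $\psi_k(f)\le\varepsilon/2+4/I_C$. Since $k_*>\kappa_-$, we have $I_C\to\infty$ as $C\to\infty$. ∎

**Proof of Corollary 1.** Since $\kappa_-<\infty$, the variable $z$ is unbounded below. If $k\ge0$ and $f_i\ge-C(1+k)$, then $v_i\ge-C$ on $\{z\le-C\}$. Thus, for every $C>0$,

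$$f_i\ge-C(1+k)\quad\Longrightarrow\quad P\ge p_i\,\sigma(-C)\Pr(z\le-C)>0 .\tag{6}$$

Take $C$ from Lemma 1(c) with $\varepsilon=q_{\min}/2$, and take $\delta$ smaller than all the lower bounds in (6). If $P\le\delta$, then every $f_i\le-Ck$. If also $k\ge k_*$, integrating (2) gives

$$\mathbb E[\sigma(v_i)(q_i-\tau)]=\int_{-\infty}^{f_i}F_{q_i}(f,k)\,df\ \ge\ \frac{q_{\min}}2\int_{-\infty}^{f_i}A(f,k)\,df=\frac{q_{\min}}2\,\mathbb E\sigma(v_i).$$

Summing over $i$ proves the first claim. For the second, let $\delta'=\min\{\delta,P(0)\}$. Until $P$ first equals $\delta'$, we have $P\ge\delta'$. From then on, $P\ge J\ge q_{\min}\delta'/2$. ∎

**Proof of Lemma 2.** Suppose the claim fails. Then there are $f_n\to-\infty$, $k_n\to k$ in $[0,K]$ and $\varepsilon_n\downarrow0$, with $\varepsilon_n\le1$, such that $Q_q(f_n,k_n)\le\varepsilon_nA(f_n,k_n)$. Put

$$h(z)=z(\tau-q),\qquad\omega_n(z)=e^{-f_n}\sigma'(f_n-k_nz).$$

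Then $\mathbb E[\omega_n(h-\varepsilon_n)]\le0$. Also $\omega_n\le e^{-k_nz}$, and $\omega_n\to e^{-kz}$ pointwise.

Choose $R_0>0$ such that $h\ge1$ on $\{z\le-R_0\}$. There the integrand is nonnegative. Elsewhere its absolute value is at most the integrable function $e^{KR_0}(1+|z|)$. Fatou's lemma gives

$$B_q(k):=\mathbb E[z(\tau-q)e^{-kz}]\le0 .$$

If $k>\kappa_-$, the lower tail makes $B_q(k)=+\infty$, a contradiction. Otherwise $k\le\gamma$. Write

$$B_q(k)=-(1-q)N'(k)-q\,\mathbb E[(1-\tau)ze^{-kz}].$$

Here $N'(k)\le0$. Since $ze^{-kz}\le z$ for all $z$, the last expectation is at most $\mathbb E[(1-\tau)z]<0$. So $B_q(k)>0$, again a contradiction. ∎

## Appendix C. Proof of Theorem 1

### C.1 Absence of collapse

Assume $\kappa_-\le\gamma$. If $J>0$ at some time, then $P\ge J$ gives $\inf_tP(t)>0$. So assume that $J\le0$ throughout.

Apply Corollary 1 with $k_*=1>\gamma$, then (6), then Lemma 2 with $K=1$. They give $\delta,c>0$ such that, along the run,

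$$P\le\delta\quad\Longrightarrow\quad k<1\ \text{ and }\ \dot k\ge c\sum_ip_iA_i>0 .\tag{7}$$

On any time interval $I$ on which $P\le\delta$, we therefore have

$$\int_I\sum_ip_iA_i\,dt\le\frac1c,\qquad \|\dot w\|\le\Big(\max_i\|\nabla f_i\|\Big)\sum_ip_iA_i .\tag{8}$$

The second inequality uses $|F_q|\le A$.

*Part (a).* If $P\to0$, then by (7) the slope is eventually strictly increasing. So eventually $k\ge k_*$ for some $k_*>0=\kappa_-$. Corollary 1 gives $J>0$ at large times, a contradiction.

*Shallow readouts.* If $P\to0$, apply (8) on a half-line $I$. It shows that $\log(1+\|w\|)$ is bounded. Hence $\theta$ is bounded and $P$ is bounded away from zero, a contradiction.

*Bounded gradients.* By (8), each $f_i$ changes by at most a fixed constant on any maximal interval where $P\le\delta$. Such an interval begins either at time zero or at a point with $P=\delta$ and $k\le1$. In the latter case $\max_if_i$ has a fixed lower bound, because $\mathbb E\sigma(f+|z|)\to0$ as $f\to-\infty$. Thus $\max_if_i$ is bounded below uniformly over these intervals. Since $P\ge p_i\sigma(f_i)\Pr(z\le0)$ for each $i$, we get $\inf_tP(t)>0$.

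### C.2 Estimates below the tail index

Put $D_q(k)=\mathbb E[(\tau-q)e^{-kz}]$, so that $B_q=-D_q'$ on $[0,\kappa_-)$.

**Lemma C.1.** Let $0<k_1<\kappa_-$. On the region $f\le0$, $0\le k\le k_1$:

(i) both $\mathbb E\sigma(v)$ and $\mathbb E[(1+z^2)\sigma'(v)]$ are at most $Ce^f$;

(ii) as $f\to-\infty$, we have $e^{-f}F_q\to-D_q(k)$ and $e^{-f}Q_q\to B_q(k)$, uniformly in $k$;

(iii) as $k\to0$, we have $F_q/\sigma'(f)\to q-\mathbb E\tau$, uniformly in $f$.

*Proof.* Let $W=1+e^{-k_1z}$. Then $(1+z^2)W$ is integrable and $\sigma'(v)\le\sigma(v)\le e^fW$, which proves (i). For fixed $z$, the convergence $e^{-f}\sigma'(v)\to e^{-kz}$ is uniform in $k$, so dominated convergence proves (ii). The ratio $\sigma'(v)/\sigma'(f)$ lies between $e^{-k|z|}$ and $e^{k|z|}$ and is at most $4W$, so dominated convergence also proves (iii). ∎

### C.3 The depth-three example

Let $\kappa_->0$. Take one prompt with $q<\mathbb E\tau$ and the readout $f=a^3-w_1w_2w_3$. Start at $w=(a,a,a)$ and $k=0$, where $a>0$ will be large.

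By Lemma C.1, there are $\eta,c,C>0$ such that $F_q\le-ce^f$ and $|Q_q|\le Ce^f$ for $f\le0$ and $0\le k\le\eta$. By symmetry the three weights keep a common value $u$, with $\dot u=-u^2F_q$. While $k\le\eta$, the value $u$ increases, $f\le0$, and $dk/du\le C/(cu^2)$. Hence $k\le C/(ca)$.

If $a>C/(c\eta)$, the slope never reaches $\eta$. Then $\dot f=3u^4F_q\le-3ca^4e^f$ for all time. So $f\to-\infty$ with $k$ bounded, and $P\to0$.

### C.4 The linear example

Let $\kappa_->\gamma$, and fix $k_1\in(\gamma,\min\{\kappa_-,1\})$. At $q=0$ we have $D_0=N>0$ and $B_0(k_1)=-N'(k_1)<0$. We can therefore choose $q_1>0$ so small that

$$D_{q_1}>0\text{ on }[0,k_1],\qquad B_{q_1}(k_1)<0,\qquad(1-p)q_1+p<\mathbb E\tau .\tag{9}$$

Give the two prompts weights $1-p$ and $p$. Use the readout $f_i=b+us_i$, with $w=(b,u)$, $s_1=M$ and $s_2=M+1$. The constant $M$ is chosen below. Write $x=f_1$, so that $f_2=x+u$, and set

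$$\Phi_2=pF_{q_2}(x+u,k),\qquad\Phi=(1-p)F_{q_1}(x,k)+\Phi_2 .$$

The flow becomes

$$\dot x=(1+M^2)\Phi+M\Phi_2,\qquad \dot u=M\Phi+\Phi_2,\qquad \dot k=(1-p)Q_{q_1}(x,k)+pQ_{q_2}(x+u,k).$$

As functions of $(x,u,k)$, the quantities $\Phi$, $\Phi_2$ and $\dot k$ do not depend on $M$. On the region $x,u\le0$, $0\le k\le k_1$, they obey four estimates.

1. We have $|\Phi|,|\Phi_2|,|\dot k|\le Ce^x$, by Lemma C.1(i).
2. We have $\dot k\ge ce^x$ at $k=0$, by (5).
3. There is $\eta\in(0,k_1)$ such that $\Phi\le-ce^x$ for $k\le\eta$. Indeed, Lemma C.1(iii) and $\sigma'(x+u)\le\sigma'(x)$ give
$$\Phi\le\sigma'(x)\big[(1-p)(q_1-\mathbb E\tau)+p(1-\mathbb E\tau)+o(1)\big]$$
uniformly as $k\to0$, and the limit of the bracket is negative by (9).
4. There is $R>0$ such that $x,u\le-R$ implies $\Phi\le-ce^x$, and also $\dot k\le-ce^x$ if $k=k_1$. This follows from Lemma C.1(ii) and (9), since the second prompt contributes at most $Ce^{x+u}$.

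Consider the wedge

$$\mathcal W=\{0\le k\le k_1,\ \ x+Rk/\eta\le0,\ \ u+Rk/\eta\le0\}.$$

It contains the origin. Each of its points has $k\le\eta$ or $x,u\le-R$, so $\Phi\le-ce^x$ throughout $\mathcal W$. By estimate 1, we can choose $M$ so large that on $\mathcal W$

$$\dot x\le-e^x,\qquad\dot x+R\dot k/\eta\le-e^x,\qquad\dot u+R\dot k/\eta\le-e^x .\tag{10}$$

By (10) and estimates 2 and 4, the vector field points strictly inward on every face of $\mathcal W$. The run from the origin therefore stays in $\mathcal W$.

There $-C'e^x\le\dot x\le-e^x$ for some $C'$, so $1+t\le e^{-x}\le1+C't$. Finally,

$$(1-p)\,\sigma(x)\Pr(z\le0)\le P\le Ce^x,$$

which gives $P=\Theta(1/t)$. This completes the proof of Theorem 1. ∎

*The uniform example.* For uniform $\tau$ and $\ell_0=0$,

$$D_q(k)=\frac{\pi k}{\sin\pi k}\Big(\frac{1-k}2-q\Big).$$

For $q_1=0.01$ this is positive on $[0,2/3]$. Its logarithmic derivative at $k_1=2/3$ is $\frac32+\frac\pi{\sqrt3}-(\frac13-0.02)^{-1}>0$. Thus (9) holds with $p=0.49$. With $q_2=0.99$, we have $J^*\ge pq_2^2/2>0.24$.

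## Appendix D. Proof of Theorem 2

**Necessity.** Since $\tau$ has full support, $J^*$ exceeds the rewards of both never answering and always answering. If $\kappa_->\gamma$, the run of Section C.4 has $P\to0$. Its readout is realizable, because its two features are linearly independent. If $\kappa_+>1-\gamma$, the mirror image of that construction has $P\to1$. In either case (ii) fails.

Sufficiency uses the following lemma.

**Lemma D.1 (Inward motion is bounded).** For any $\phi_1,\dots,\phi_n\in\mathbb R^d$ there is $\Gamma$ with the following property. Let $b>0$, and let $w:[0,T]\to\mathbb R^d$ be a $C^1$ path with $\dot w=\sum_ia_i(t)\phi_i$. Suppose that $a_i\,(w\cdot\phi_i)\le0$ whenever $|w\cdot\phi_i|\ge b$. Then $\|w(T)\|\le\Gamma(\|w(0)\|+b)$.

*Proof.* Suppose not. After rescaling and truncating, there are such paths $w_m$ inside the closed unit ball, with $\|w_m(T_m)\|=1$ and $\|w_m(0)\|+b_m\to0$. Pass to a subsequence on which $w_m(T_m)$ converges to a unit vector $e$.

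Choose $r\in(0,\frac12)$ such that, on the closed ball of radius $r$ about $e$, we have $(w\cdot\phi_i)/(e\cdot\phi_i)\ge\frac12$ for every $i$ with $e\cdot\phi_i\ne0$. For large $m$, every term of $e\cdot\dot w_m=\sum_ia_i\,(e\cdot\phi_i)$ is then nonpositive while $w_m$ is in this ball.

The path starts outside the ball and ends inside it. At its last entry, $\|w_m-e\|=r$ and $\|w_m\|\le1$, so $e\cdot w_m\le1-r^2/2$. This bound persists until $T_m$, contradicting $w_m(T_m)\to e$. ∎

Now assume (i), and put $z_i^*=w^*\cdot\phi_i$.

**Step 1: the slope diverges.** The gradient $\nabla J$ is bounded and Lipschitz, and $\int_0^\infty\|\nabla J\|^2dt<\infty$. Hence $\nabla J(\theta_t)\to0$. Also

$$(w^*,1)\cdot\nabla J=\sum_ip_i\,\mathbb E\big[\sigma'(v_i)(z-z_i^*)(\tau-q_i)\big].\tag{11}$$

Since $z-z_i^*$ and $\tau-q_i$ have the same sign, each summand is a strictly positive continuous function of $(f_i,k)$. In particular, $J$ has no stationary point.

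Fix $K>0$. Take $c$ and $R$ from Lemma 2 and its mirror image, valid for all the $q_i$. The $i$th summand of (11) is bounded away from zero on $\{|f_i|\le R,\ 0\le k\le K\}$. So after some time $t_K$, the inequality $k\le K$ implies $|f_i|>R$ for all $i$. It therefore implies

$$\dot k\ge c\sum_ip_iA_i>0\qquad\text{and}\qquad\|\dot w\|\le C\dot k .$$

If $k$ stayed below $K$ after $t_K$, the run would have finite length and would converge to a stationary point, which is impossible. So $k\ge K$ at some time after $t_K$, and it cannot fall below $K$ again. Since $K$ is arbitrary, $k\to\infty$.

**Step 2: a bounded subsequence of $w/k$.** Choose $t_0$ such that $k\ge1$ from then on. By (i), both tail indices are less than $1$. Lemma 1(c), its mirror image and (2) give $C$ such that, after $t_0$,

$$|f_i|\ge Ck\quad\Longrightarrow\quad f_i\,F_{q_i}(f_i,k)\le0 .$$

For large integers $m$, let $T_m$ be the first time after $t_0$ at which $k=m$. Lemma D.1 on $[t_0,T_m]$, with $b=Cm$, shows that $w(T_m)/m$ is bounded. Pass to a subsequence on which it converges to some $u$.

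**Step 3: the limit is $w^*$.** Let $Z$ be a standard logistic variable independent of $z$. Put $S_i(y)=\mathbb E[q_i-\tau;\,z\le y]$. Since $\sigma(f-kz)=\Pr\big(z\le(f+Z)/k\mid z\big)$ for $k>0$,

$$J=\sum_ip_i\,\mathbb E\,S_i\Big(\frac{f_i+Z}k\Big).\tag{12}$$

The derivative $S_i'(y)=\rho(y)\big(q_i-\sigma(y+\ell_0)\big)$ is bounded and continuous, and it has the sign of $z_i^*-y$. Let $S(u)=\sum_ip_iS_i(u\cdot\phi_i)$. By (12), as $k\to\infty$,

$$J-S(w/k)\to0,\qquad k\nabla_wJ-\nabla S(w/k)\to0,$$

uniformly for bounded $w/k$.

Suppose $u\ne w^*$. Then $(w^*-u)\cdot\nabla S(u)>0$, so $\nabla S(u)\neq0$. Hence there are $\varepsilon,c>0$ such that $\|\nabla J\|\ge c/m$ on the ball of radius $\varepsilon m$ about $\theta(T_m)$, for all large $m$ in the subsequence. The run leaves this ball because $k\to\infty$. In doing so it gains reward $\int\|\nabla J\|\,\|\dot\theta\|\,dt\ge c\varepsilon$. This happens at arbitrarily late times, which contradicts the convergence of $J(\theta_t)$.

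So $u=w^*$, and by monotonicity $J(\theta_t)\to S(w^*)=J^*$. This proves (ii).

With probability at least $1/2$, adding $Z/k$ moves $f_i/k$ further from $z_i^*$ on the same side. Since $S_i$ is unimodal, (12) gives

$$J^*-J\ge\tfrac12\sum_ip_i\big[S_i(z_i^*)-S_i(f_i/k)\big].$$

Thus $f_i/k\to z_i^*$ for every $i$. The features span $\mathbb R^d$, so $w/k\to w^*$ along the whole run.

**Step 4: the rate.** Let $\xi=w-kw^*$, so that $\xi/k\to0$. Put

$$g_i(y)=-S_i'(z_i^*+y),\qquad h_i=\rho(z_i^*)q_i(1-q_i),\qquad y_i=\frac{\xi\cdot\phi_i+Z}k .$$

By (12), the regret $J^*-J$ equals

$$\Delta(\xi,k)=\sum_ip_i\,\mathbb E\int_0^{y_i}g_i(y)\,dy .$$

Its partial derivatives in the coordinates $(\xi,k)$ are

$$\nabla_\xi\Delta=\frac1k\sum_ip_i\phi_i\,\mathbb Eg_i(y_i),\qquad\partial_k\Delta=-\frac1k\sum_ip_i\,\mathbb E[y_ig_i(y_i)] .$$

We have $g_i(y)=y\,(h_i+\epsilon_i(y))$, where $\epsilon_i$ is bounded and tends to zero as $y\to0$. Along the run, $y_i\to0$ for each value of $Z$, and $k|y_i|\le C(1+\|\xi\|)(1+|Z|)$. Let $\Sigma=\sum_ip_ih_i\phi_i\phi_i^\top$, which is positive definite. Dominated convergence, with $\mathbb EZ=0$ and $\mathbb EZ^2=\pi^2/3$, gives

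$$\begin{aligned}
k^2\nabla_\xi\Delta&=\Sigma\xi+o(1+\|\xi\|),\\
-k^3\partial_k\Delta&=\xi^\top\Sigma\xi+\pi^2H/3+o(1+\|\xi\|^2),\\
2k^2\Delta&=\xi^\top\Sigma\xi+\pi^2H/3+o(1+\|\xi\|^2).
\end{aligned}\tag{13}$$

The flow is $\dot w=-\nabla_\xi\Delta$ and $\dot k=w^*\cdot\nabla_\xi\Delta-\partial_k\Delta$. Therefore

$$\dot\xi=-(I+w^*w^{*\top})\nabla_\xi\Delta+w^*\,\partial_k\Delta .$$

By (13), $k^2\partial_k\Delta=O\big((1+\|\xi\|^2)/k\big)=o(1+\|\xi\|)$. So the function $V=\xi^\top(I+w^*w^{*\top})^{-1}\xi$ satisfies, for large $t$,

$$k^2\dot V=-2\xi^\top\Sigma\xi+o(1+\|\xi\|^2)\le-cV+o(1).$$

By (4), $k^2=O(t)$, so $\int^\infty dt/k^2=\infty$. It follows that $V\to0$, that is, $\xi\to0$.

Finally, let $s=k+w^*\cdot w=\Omega k+w^*\cdot\xi$. Then $s\sim\Omega k$ and $\dot s=-\partial_k\Delta\sim\pi^2H/(3k^3)$. Hence

$$\frac d{dt}s^4\to\frac{4\pi^2\Omega^3H}{3},\qquad\text{and so}\qquad k^4\sim\frac{4\pi^2H}{3\Omega}\,t .$$

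The last line of (13) gives $\Delta\sim\pi^2H/(6k^2)$. Substituting the asymptotics of $k$ proves (3). ∎

## Appendix E. The Anchor and the Estimator

**Proof of Proposition 1.** The derivative of the Bernoulli KL in $v$ is $\sigma'(v)(v-v^0)$, where $v^0$ is the initial logit (Che et al. 2026, Eq. (1)). Since $k(0)=0$, the logits $v_i^0$ do not depend on the stake. Thus $\mathcal K$ is $C^2$, and

$$0\le\mathcal K\le\bar{\mathcal K}:=\sum_ip_i\log\big(1+e^{|v_i^0|}\big).$$

(a) By Theorem 2, choose $T$ at which the unanchored run has $J\ge J^*-\varepsilon/3$. By continuous dependence on $\beta$, the anchored flow has $J(\theta_T)\ge J^*-2\varepsilon/3$ for all small $\beta$. Since $J-\beta\mathcal K$ is nondecreasing, $J(\theta_t)\ge J(\theta_T)-\beta\bar{\mathcal K}$ for all $t\ge T$. It suffices to require also that $\beta_0\bar{\mathcal K}\le\varepsilon/3$.

(b) Here $v^0=0$. By Lemma C.1(i),

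$$\mathbb E\big[\sigma'(v)\,|v|\,(1+|z|)\big]\le C(1+|f|)e^f$$

for $f\le0$ and $0\le k\le k_1$. The right side is increasing in $f\le0$. So on $\mathcal W$ the anchor changes each of $\dot x,\dot u,\dot k$ by at most $C\beta(1+|x|)e^x$, where $C$ may depend on $M$.

Estimates 2 and 4 and the inequalities (10) all have margins proportional to $e^x$. Hence there is $c'>0$ such that, for small $\beta$, the field still points strictly inward on the faces of $\mathcal W$ wherever $|x|\le c'/\beta$. There it also satisfies $-C''e^x\le\dot x\le-\frac12e^x$. Until $|x|$ reaches $c'/\beta$, we therefore have

$$1+t/2\le e^{-x}\le1+C''t\qquad\text{and}\qquad P\le Ce^x .$$

Reaching $|x|=c'/\beta$ takes time at least $(e^{c'/\beta}-1)/C''$, which exceeds $e^{c'/(2\beta)}$ for small $\beta$. ∎

**Proof of Proposition 2.** Let $a_j\in\{0,1\}$ indicate that rollout $j$ answers, and let $m=\sum_ja_j$. The standardized advantages, set to zero in constant groups, satisfy $\sum_j\hat A_j=0$ and $\sum_j\hat A_j^2\le G$. The update of the logit is $U/G$, where

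$$U=\sum_j\hat A_j\big(a_j-\sigma(v)\big)=\sum_j\hat A_j\big(a_j-m/G\big).$$

By Cauchy–Schwarz, $|U|\le\sqrt{m(G-m)}$. In particular, $U=0$ if $m\in\{0,G\}$.

If $1\le m\le G-1$ and all $m$ answers are wrong, the rewards are $-\tau a_j$, and $U=-\sqrt{m(G-m)}$. Given $m$, this event has probability $(1-q)^m>1/2$. Hence

$$\mathbb E[U\mid m]\le\sqrt{m(G-m)}\,\big(1-2(1-q)^m\big)<0 .$$

At a finite logit these values of $m$ have positive probability, so $\mathbb EU<0$. ∎
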